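\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\CS}{\mathcal{CS}}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\title{Optimal localization and calibrated credible sets for\\ variational Bayesian detection of multiple change-points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The MICH method of Berlind, Cappello and Madrid Padilla detects changes in the mean of a $d$-dimensional series of length $T$ by a mean-field approximation over stacked single change-point models. Its theory covers one change, of size $\kappa$ and spacing $\Delta$, and gives an error of order $\log T/\kappa^2$ when $\Delta\kappa^2\gg d\log T$. For independent sub-Gaussian noise, we prove that the variational posterior, with a suitable cost per component, recovers any unknown number of changes and localizes each one to order $1/\kappa^2$ with an exponential tail. Each change need only satisfy $\Delta\kappa^2\geq C(d+\log T)$. When $\Delta\kappa^2\gg d+\log T$, each component merges with the posterior of an oracle who knows the two adjacent means. For Gaussian noise, the credible sets then have nominal frequentist coverage and the posterior mean is minimax including the constant. The bounds hold in finite samples, do not depend on the number of changes, and also apply to a variant computable in $\mathcal{O}(dT^2)$ time.
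\end{abstract}

\section{Introduction}

A Bayesian treatment of change-point detection returns a distribution for the location of each break, and with it a measure of uncertainty. Suppose that we observe
\begin{equation}\label{eq:dgp}
y_t=\mu^*_t+z_t\in\mathbb{R}^d,\qquad \mu_t^*=\theta_i\ \text{ for } t\in I_i:=[t_i,t_{i+1}),
\end{equation}
where the $z_t$ are centered, $1=t_0<t_1<\dots<t_{L^*+1}=T+1$, and $L^*\geq0$ is unknown. Let $D_i=|I_i|$. The $j$th change has jump $b_j=\theta_j-\theta_{j-1}$, size $\kappa_j=\|b_j\|$ and spacing $\Delta_j=\min\{D_{j-1},D_j\}$.

\citet{BCM}, henceforth BCM, fit a conjugate single change-point (SCP) model when $L^*=1$. For several changes they add up independent SCP components and maximize an evidence lower bound (ELBO), which is their Multiple Independent CHange-point (MICH) method. Their Theorem~1 concerns $L^*=1$. It states that if $\Delta_1\kappa_1^2\gg d\log T$, then the SCP posterior mode satisfies
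\begin{equation}\label{eq:bcm}
\Pr\left(|\hat\tau-t_1|\leq C_\beta\log T/\kappa_1^2\right)\geq1-CT^{-\beta}.
\end{equation}
This is a factor $\log T$ above the minimax rate. The accuracy of MICH with more than one change, and the coverage of its credible sets, are supported there by simulation only. Coverage is a particular concern, because mean-field approximations often understate uncertainty.

\subsection{List of Contributions}

\textbf{Multiple Change-Points}: Theorem~\ref{thm:loc} extends \eqref{eq:bcm} to the maximizer of the MICH objective, with the number of components selected by the same objective. Jumps and spacings may vary freely from one change to the next. With jumps of unit size, $L^*$ can be of order $T/(d+\log T)$.

\textbf{Minimax Optimal Localization}: The same theorem removes $\log T$ from the error and weakens the signal condition from $d\log T$ to $d+\log T$. Both improvements apply to the SCP posterior itself. Neither term of the new condition can be dropped in general.

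\textbf{Coverage and Efficiency}: Theorem~\ref{thm:oracle} shows that each component is close to an oracle posterior. Theorem~\ref{thm:cover} deduces frequentist coverage of the credible sets. Theorem~\ref{thm:risk} identifies the squared error of the posterior mean and gives a matching lower bound for all estimators.

\textbf{Local Analysis of the ELBO}: A global comparison of ELBO values would lose a factor $L^*$. We instead condition on the components that fall near one change. This stays within the mean-field family, costs little entropy, and allows the fit to be repaired locally. We then bound the fitted means in an arbitrary seminorm. This avoids the Cauchy--Schwarz step that would require $\Delta_j\kappa_j^2\gg d^2$.

\subsection{Related Work}

The stacking construction is due to \citet{Wang20} and was adapted to variance changes by \citet{Cappello25}. We know of no localization or coverage theorem for these variational posteriors with more than one change. \citet{Kim24} give a different Bayesian method for high-dimensional changes, which is rate optimal up to a logarithm.

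For $d=1$ the rate $\kappa_j^{-2}$ is known: \citet{Verzelen23} attain it by frequentist methods, under a finer signal condition than ours. \citet{Cho22} give bootstrap confidence intervals, and \citet{Chan23} studies the best possible probability of an exact hit. In high dimensions, \citet{Pilliat23} obtain optimal conditions for detection, and \citet{Kaul21} give confidence intervals for sparse changes. \citet{Maeng26} allow $\mathcal{O}(\log T)$ changes, with an error of order $L^*(d+\log T)\log T/\kappa_j^2$ in the dense case. \citet{Luo26} treat a richer model, with changes in higher moments and dependent data. They obtain the rate $\kappa_j^{-2}$, and intervals for vanishing jumps, under conditions that include $\Delta\kappa^2\gg d(d+\log T)$. \citet{Hore26} give distribution-free confidence sets for a single change. We are not aware of earlier work that gives calibrated sets or the exact minimax constant for an unbounded number of dense changes when $\Delta_j\kappa_j^2\gg d+\log T$.

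Several ingredients are borrowed. The oracle posterior, and the fact that translation invariance makes its credible sets confidence sets, go back to \citet{Cobb78} and \citet{Siegmund88}. Its efficiency theory is in \citet{IH81} and \citet{Rubin95}. Our repairs resemble the analysis of $\ell_0$-penalized least squares by \citet{WYR20}. Conditioning on a few coordinates at a cost in entropy is known as pinning \citep{Montanari08,Jain19}.

\subsection{Outline of the Paper}

Section~\ref{sec:models} defines three posteriors, Section~\ref{sec:theory} states the results, and Section~\ref{sec:disc} describes what remains open. The Appendix contains the proofs.

\subsection{Notation}

Let $T\geq3$ and $[T]=\{1,\dots,T\}$. Intervals are intervals of integers. We write $\|\cdot\|$ for the Euclidean norm, $\|f\|_I^2=\sum_{s\in I}\|f_s\|^2$ for a sequence $f$, and $\|X\|_p$ for the $L^p$ norm of a random variable. Shannon entropy is $H$. Positive constants $C,c$ may change from line to line and depend only on the noise parameter $\sigma$ introduced below.

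\section{Change-Point Models}\label{sec:models}

As in BCM, the noise precision $\Lambda$ is known. We fit the models to the whitened data $\Lambda^{1/2}y_t$, and so take $\Lambda=\mathbf{I}_d$. For nonscalar $\Lambda$ this rescales BCM's prior on the jumps. The two posteriors agree in the limit $\omega_0\to0$, in which their proof is carried out.

\subsection{Single Change-Point (SCP) Model}

The working model is $y_t\sim\mathcal{N}_d(b\ind\{t\geq\tau\},\mathbf{I}_d)$, with independent priors $b\sim\mathcal{N}_d(0,\omega_0^{-1}\mathbf{I}_d)$ and $\tau\sim\text{Categorical}(\pi_{1:T})$. For a real number $\eta$, define
\[
n_t=T-t+1,\qquad \nu_t=n_t+\omega_0,\qquad \rho_t=\eta-\log\pi_t+\frac d2\log\frac{\nu_t}{\omega_0}.
\]
The posterior probability of $\tau=t$ and the posterior mean of $b$ given $\tau=t$ are
\begin{equation}\label{eq:scp}
\bar\pi_{\ell t}\propto\exp\left(-\rho_t+\frac{\|S_{\ell t}\|^2}{2\nu_t}\right),\qquad\beta_{\ell t}=\frac{S_{\ell t}}{\nu_t},
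\end{equation}
with $\ell=1$ and $S_{1t}=\sum_{s\geq t}y_s$. They do not depend on $\eta$. Statements about \textbf{SCP} always assume $L^*=1$ and $\theta_0=0$, and we set $\mu_0=0$ for it.

\subsection{Multiple Independent Change-Point (MICH) Model}

MICH takes the mean to be an intercept $\mu_0$ plus $L$ independent SCP components. The variational family factorizes over the components. We maximize $\text{ELBO}-\eta L$ over this family, over $\mu_0$ and over $L\geq0$. BCM select $L$ using the criterion with $\eta=0$.

Given its location $t$ and its conditional mean, the optimal law of a jump is Gaussian with covariance $\nu_t^{-1}\mathbf{I}_d$. It therefore suffices to consider \emph{states}
\[
q=\big(L,\ \mu_0,\ (p_{\ell t},\beta_{\ell t})_{\ell\in[L],t\in[T]}\big),
\]
where each $p_\ell$ is a probability vector on $[T]$. Draw $\tau_\ell\sim p_\ell$ independently and put $X_{\ell s}=\beta_{\ell\tau_\ell}\ind\{s\geq\tau_\ell\}$ and $\mu^\tau=\mu_0+\sum_\ell X_\ell$. Up to a constant, $\text{ELBO}-\eta L$ equals
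\begin{equation}\label{eq:F}
F(q)=-\E_q\Big[\frac12\|y-\mu^\tau\|_{[T]}^2+\sum_{\ell=1}^L\Big(\rho_{\tau_\ell}+\frac{\omega_0}2\|\beta_{\ell\tau_\ell}\|^2\Big)\Big]+\sum_{\ell=1}^LH(p_\ell).
\end{equation}
When $\min_t\rho_t>\log T$, the function $F$ is upper semicontinuous and coercive in $(L,\mu_0,p_{\ell t},p_{\ell t}\beta_{\ell t})$, so it has a maximizer. By \textbf{MICH} we mean any measurable choice of global maximizer, and we write $\bar\pi_\ell$ for its $p_\ell$. Optimality in one component gives \eqref{eq:scp} with
\begin{equation}\label{eq:resid}
S_{\ell t}=\sum_{s\geq t}\Big(y_s-\mu_0-\sum_{k\neq\ell}\E_qX_{ks}\Big).
\end{equation}

\subsection{A Dynamic Programming Variant}

Backfitting need not reach the global maximizer, so we also study a computable variant. For a penalty $\rho>0$, minimize $\frac12\|y-\mu\|_{[T]}^2+\rho\,\#\{s:\mu_s\neq\mu_{s-1}\}$ by dynamic programming \citep{Jackson05}. Regard the solution as a state with one point-mass component per jump. Then apply \eqref{eq:scp} and \eqref{eq:resid} once to all components in parallel, with $\omega_0=0$ and $\rho_t\equiv\rho$. We call the result \textbf{MICH-DP}. It costs $\mathcal{O}(dT^2)$ operations.

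For all three procedures, label the components in increasing order of their modes. Let $\hat\tau_j$ be a mode and $\bar\tau_j$ the mean of $\bar\pi_j$. If there are fewer than $j$ components, take $\bar\pi_j$ to be uniform. The credible set $\CS(\alpha,\bar\pi_j)$ of BCM collects indices in decreasing order of probability until their mass reaches $1-\alpha$.

\section{Change-Point Theory}\label{sec:theory}

Throughout, $C_0$ is a sufficiently large constant that depends only on $\sigma$.

\begin{assumption}[Sub-Gaussian Noise]\label{a:noise}
The $z_t$ are independent, and for some $\sigma\geq1$ we have $\E e^{\langle v,z_t\rangle}\leq e^{\sigma^2\|v\|^2/2}$ for all $t$ and all $v\in\mathbb{R}^d$.
\end{assumption}

\begin{assumption}[Regular Prior]\label{a:prior}
There are numbers $M\geq32\sigma^2(d+\log T)$ and $\rho\geq C_0M$ such that, for all $t$ and $j$,
\[
\rho\leq\rho_t\leq\rho+M,\qquad|\rho_{t+1}-\rho_t|\leq M/n_t,\qquad\omega_0\kappa_j^2\leq M.
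\]
For MICH, also $\omega_0\leq1/200$.
\end{assumption}

\begin{assumption}[Detectable Mean Changes]\label{a:snr}
For every $j\in[L^*]$, $\epsilon_j:=\rho/(\Delta_j\kappa_j^2)\leq1/C_0$.
\end{assumption}

The default prior of BCM is $\pi_t\propto n_t^{d/2}$ with $\omega_0=0.001$. It gives $\rho_t=\text{const}+\frac d2\log(1+\omega_0/n_t)$, so we may take $M\asymp d+\log T$ whenever $\omega_0\kappa_j^2\lesssim d+\log T$. Choosing $\eta$ so that $\rho=C_0M$ turns Assumption~\ref{a:snr} into
\begin{equation}\label{eq:snr}
\Delta_j\kappa_j^2\geq C(d+\log T).
\end{equation}
MICH-DP with $\rho=C_0M$ needs only \eqref{eq:snr}, whatever the sizes of the jumps.

\subsection{Localization Rate}

\begin{theorem}[Localization Rate]\label{thm:loc}
Let Assumptions \ref{a:noise}--\ref{a:snr} hold, and fit SCP, MICH or MICH-DP. There is an event $\cE$ with $\Pr(\cE^c)\leq e^{-M/(8\sigma^2)}\leq T^{-4}$ on which the fit has exactly $L^*$ components. For every $j\in[L^*]$ and $x\geq1$,
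\begin{equation}\label{eq:loc}
\Pr\left(\cE\cap\left\{|\hat\tau_j-t_j|\geq x/\kappa_j^2\right\}\right)\leq Ce^{-cx}.
\end{equation}
If also $1/T\leq\alpha<1$ and $x\geq C\log(2/\alpha)$, then
\[
\Pr\left(\cE\cap\left\{|\CS(\alpha,\bar\pi_j)|>1+2x/\kappa_j^2\right\}\right)\leq Ce^{-cx}.
\]
\end{theorem}

\begin{remark}[Comparison with BCM]
Taking $M\geq8\sigma^2\beta\log T$ and $x\asymp\log T$ recovers \eqref{eq:bcm}. Bounded $x$ gives the minimax rate $\kappa_j^{-2}$. A given change is recovered exactly with high probability as soon as $\kappa_j\to\infty$, where \eqref{eq:bcm} needs $\kappa_j^2\gtrsim\log T$. A union bound gives $\max_j\kappa_j^2|\hat\tau_j-t_j|=\mathcal{O}_{\Pr}(\log(L^*+1))$.
\end{remark}

\begin{remark}[Other Priors]
The uniform prior satisfies Assumption~\ref{a:prior} with $M\asymp d\log T$, and the theorem then holds under BCM's signal condition. The default prior with $\eta=0$ has $\rho\asymp d\log(T/\omega_0)$. It is covered when $d$ and $T$ exceed a constant, or when $\omega_0\leq T^{-C}$. We do not cover the rough location priors that BCM's Theorem~1 also permits.
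\end{remark}

\begin{remark}[Necessity of the Signal Condition]
The term $\log T$ in \eqref{eq:snr} is needed when there are several changes and segments may be short \citep{WYR20}. A routine Le Cam argument shows that the term $d$ is needed for the rate $\kappa^{-2}$. Let $d\geq100$, take standard Gaussian noise, and draw $b_1\sim\mathcal{N}_d(0,k^2\mathbf{I}_d/d)$. Compare $n_{t_1}=n$ with $n_{t_1}=n-h$, where $n<T/2$ and $1\leq h\leq\min\{n/2,\,d/(4nk^4)\}$. In each coordinate, the two covariance matrices dominate the identity and differ by at most $2nhk^4/d^2$ in squared Frobenius norm. The Kullback--Leibler divergence is thus at most $nhk^4/d\leq1/4$. Also, $\kappa_1^2\in[k^2/2,2k^2]$ with probability at least $1-8/d$. By Pinsker's inequality, every estimator errs by at least $h/2$ with probability at least $1/5$ for some such change. When $k\leq1$ and $1\ll nk^2\ll d$, we can choose $h\gg k^{-2}$.
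\end{remark}

\subsection{Oracle Approximation}

Extend $z$ to all of $\mathbb{Z}$ by independent standard Gaussian vectors. For fixed $j$ and a sequence $f$, define the signed sums
\[
\Sigma_hf=\sum_{t_j+h\leq s<t_j}f_s\quad(h\leq0),\qquad\Sigma_hf=-\sum_{t_j\leq s<t_j+h}f_s\quad(h>0),
\]
and put
\[
\Gamma_j(h)=\langle b_j,\Sigma_hz\rangle-\frac{\kappa_j^2|h|}2,\qquad\Pi_j(h)=\frac{e^{\Gamma_j(h)}}{\sum_{k\in\mathbb{Z}}e^{\Gamma_j(k)}}.
\]
Thus $\Pi_j$ is the flat-prior posterior of the offset from $t_j$ for an oracle who knows $\theta_{j-1}$ and $\theta_j$ and sees infinitely long segments. Write $a_j=\min\{\kappa_j^2,1\}$ and $\delta_j=\epsilon_j+1/T$.

\begin{theorem}[Oracle Approximation]\label{thm:oracle}
In the setting of Theorem~\ref{thm:loc}, with $\bar\pi_{jt}=0$ for $t\notin[T]$,
\[
\mathcal{D}_j:=\sum_{h\in\mathbb{Z}}(1+a_j|h|)\,\big|\bar\pi_{j,t_j+h}-\Pi_j(h)\big|\qquad\text{satisfies}\qquad\|\mathcal{D}_j\ind_{\cE}\|_2\leq C\sqrt{\delta_j}.
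\]
\end{theorem}

The bound involves only the signal of the $j$th change.

\subsection{Credible Sets and Efficiency}

\begin{theorem}[Coverage]\label{thm:cover}
In the setting of Theorem~\ref{thm:loc}, let $z_t\sim\mathcal{N}_d(0,\mathbf{I}_d)$. For every $j$ and $\alpha\in(0,1)$,
\[
1-\alpha-C\delta_j^{1/5}\leq\Pr\big(t_j\in\CS(\alpha,\bar\pi_j)\big)\leq1-\alpha+e\kappa_j^2+C\delta_j^{1/5}.
\]
\end{theorem}

The term $e\kappa_j^2$ reflects discreteness, since a credible set can overshoot its target mass. For Gaussian noise, the oracle risk $\mathcal{V}(\kappa_j):=a_j^2\,\E\big(\sum_hh\Pi_j(h)\big)^2$ depends only on $\kappa_j$.

\begin{theorem}[Exact Minimax Risk]\label{thm:risk}
In the setting of Theorem~\ref{thm:cover}:
\begin{enumerate}
\item[(i)] $\big|a_j^2\,\E(\bar\tau_j-t_j)^2-\mathcal{V}(\kappa_j)\big|\leq C\sqrt{\delta_j}$.
\item[(ii)] Let $\E_t$ refer to the model with the $j$th change moved to $t$ and all else fixed. Every estimator $\check t$, even one that knows all other parameters, satisfies
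\[
\max_{|t-t_j|\leq\Delta_j/2}a_j^2\,\E_t(\check t-t)^2\geq\mathcal{V}(\kappa_j)-C(\Delta_j\kappa_j^2)^{-1/2}.
\]
\end{enumerate}
\end{theorem}

\begin{corollary}[Non-Gaussian Data]\label{cor}
Consider a sequence of problems satisfying Assumptions \ref{a:noise}--\ref{a:snr}, with $\sigma$ fixed and $\operatorname{Var}(z_t)=\mathbf{I}_d$. If $\kappa_j\to0$ and $\epsilon_j\to0$, then
\[
\Pr\big(t_j\in\CS(\alpha,\bar\pi_j)\big)\to1-\alpha,\qquad\kappa_j^4\,\E(\bar\tau_j-t_j)^2\to16\zeta(3)\approx19.23.
\]
\end{corollary}

\begin{remark}[Least Squares]
In this regime, least squares estimators have as their limit the maximizer of $B(u)-|u|/2$, with $B$ a two-sided Brownian motion. Its second moment is $26$ \citep{IH81}, so the asymptotic squared error of the posterior mean is about $26\%$ smaller.
\end{remark}

\section{Discussion}\label{sec:disc}

To first order, the mean-field factorization in MICH loses nothing for the location of a change, even when there are many changes and $d$ is large. Our results concern the global maximizer and MICH-DP. They do not cover an arbitrary stationary point of backfitting. We have not optimized $C_0$, and for small $d$ our penalty exceeds the one implicit in BCM's defaults. We have also not treated their variance models or dependent noise. The pinning argument uses the noise only through bounds on interval sums, which suggests a route to those cases.

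\appendix
\section{Proofs of Localization Rates}

\subsection{Notation and Event Bounds}

The constants $C,c$ in the proofs do not depend on $C_0$. We use without comment that $M/\rho$, $(\log T)/\rho$ and every $\epsilon_j$ are at most $1/C_0$, and so as small as we wish. For MICH-DP, $\omega_0=0$ and $\rho_t\equiv\rho$. Define the \emph{windows}
\[
W_j=\{t:|t-t_j|\leq r_j\},\qquad r_j=\lfloor160\rho/\kappa_j^2\rfloor,\qquad j\in[L^*].
\]
Then $r_j\leq160\epsilon_j\Delta_j\leq\Delta_j/4$ and $\omega_0\leq\epsilon_j\Delta_j$. The windows are disjoint subsets of $[T]\setminus\{1\}$, and $\nu_t\geq\Delta_j/2$ on $W_j$. Let
\[
\cE=\Big\{\Big\|\sum_{s\in I}z_s\Big\|^2\leq M|I|\ \text{ for every interval }I\subseteq[T]\Big\}.
\]

\begin{lemma}[Event Bounds]\label{lem:event}
We have $\Pr(\cE^c)\leq e^{-M/(8\sigma^2)}$. For any $I\subseteq[T]$ and $p\geq2$, the $L^p$ norm of $\|\sum_{s\in I}z_s\|$ is at most $C\sqrt{|I|(d+p)}$. On $\cE$, if $f$ is piecewise constant with at most $k$ pieces on an interval $I$, then
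\begin{equation}\label{eq:inner}
\Big|\sum_{s\in I}\langle z_s,f_s\rangle\Big|\leq\sqrt{kM}\,\|f\|_I\leq\tfrac14\|f\|_I^2+kM.
\end{equation}
\end{lemma}

\begin{proof}
Let $Z=|I|^{-1/2}\sum_{s\in I}z_s$, and let $g$ be an independent standard Gaussian vector. Then
\[
\E e^{\|Z\|^2/(4\sigma^2)}=\E e^{\langle Z,g\rangle/(\sqrt2\sigma)}\leq\E e^{\|g\|^2/4}=2^{d/2}.
\]
This gives the moment bound, and also $\Pr(\cE^c)\leq T^22^{d/2}e^{-M/(4\sigma^2)}\leq e^{-M/(8\sigma^2)}$. For \eqref{eq:inner}, apply Cauchy--Schwarz within each piece and then across the pieces.
\end{proof}

\subsection{Local Repairs}

For $j\in\{0,\dots,L^*\}$, let $\cG_j$ be the following property of the locations $(\tau_\ell)$:
\begin{quote}
every location in $I_j\setminus\{1\}$ lies in a window, and, if $j\geq1$, exactly one location lies in $W_j$.
\end{quote}
Let $\cZ_j=[u,v)$ be the union of those segments among $I_{j-2},I_{j-1},I_j,I_{j+1}$ that exist, and let $\cZ_j^\circ=\cZ_j\setminus\{u\}$. Whether $\cG_j$ holds is determined by the locations in $\cZ_j^\circ$. The next lemma assumes $\omega_0\leq1/200$.

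\begin{lemma}[Repair]\label{lem:repair}
Suppose $\cE$ holds. Consider a state in which each $p_\ell$ is either a point mass in $\cZ_j^\circ$ or gives no mass to $\cZ_j^\circ$. Let $K$ be the number of components of the first kind. If $K\geq8$ or $\cG_j$ fails, then $F$ can be increased by at least $(K+1)\rho/16$ by deleting and inserting point-mass components and changing $\mu_0$.
\end{lemma}

\begin{proof}
Let $\phi=\E_q\mu^\tau$ and $A=\|\phi-\mu^*\|^2_{\cZ_j}$. Components of the second kind are constant on $\cZ_j$. So $\phi$ jumps within $\cZ_j$ only at the $K$ locations, and $\phi-\mu^*$ has at most $K+4$ pieces there. The permitted operations change neither the entropy nor the variance of $\mu^\tau$. Those used below also leave $\phi$ unchanged outside $\cZ_j$. The gain in $F$ is therefore the decrease in $\frac12\|y-\phi\|^2_{\cZ_j}$ plus the decrease in the costs $\rho_{\tau_\ell}+\omega_0\|\beta_{\ell\tau_\ell}\|^2/2$.

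\textbf{Case 1: $K\geq8$ or $A\geq40\rho$.} Delete the $K$ components and insert the at most three true changes in $\cZ_j^\circ$. Also insert the jump $\mu^*_u-\phi_u$ at $u$ and, if $v\leq T$, the jump $\phi_{v-1}-\mu^*_{v-1}$ at $v$. The new mean equals $\mu^*$ on $\cZ_j$. By \eqref{eq:inner}, the gain is at least
\[
\tfrac14A-(K+4)M+K\rho-5(\rho+M)-\tfrac32M-\omega_0A\geq(0.99K-5.11)\rho+\tfrac15A\geq\tfrac1{16}(K+1)\rho.
\]

\textbf{Case 2: $K\leq7$ and $A<40\rho$.} For each segment $I_i\subseteq\cZ_j$, let $c_i\in I_i$ minimize $\|\phi_s-\theta_i\|$ over $s\in I_i$. Set $c_{-1}=1$ and $c_{L^*+1}=T$. Consider the cells $J_i=(c_{i-1},c_i]$ for $i\in\{j-1,j,j+1\}$ with $i\geq0$. They lie in $\cZ_j^\circ$, and they cover $I_j\setminus\{1\}$ and, if $j\geq1$, also $W_j$. Call $J_0$ and $J_{L^*+1}$ end cells, and the others interior cells.

Let $J_i$ be an interior cell. Both $\|\phi_{c_{i-1}}-\theta_{i-1}\|$ and $\|\phi_{c_i}-\theta_i\|$ are at most $\sqrt{A/\Delta_i}<\kappa_i/2$. Hence $\phi_{c_{i-1}}\neq\phi_{c_i}$, and $J_i$ contains a location. If it contains exactly one, say $\tau$, then $\|\phi_s-\mu^*_s\|\geq\kappa_i/2$ at the $|\tau-t_i|$ points between $\tau$ and $t_i$. This gives $|\tau-t_i|\kappa_i^2/4\leq A<40\rho$, so $\tau\in W_i$. Since $\cG_j$ fails, either an interior cell contains at least two locations or an end cell contains at least one.

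In the first situation, replace the components in $J_i$ by the single jump $\phi_{c_i}-\phi_{c_{i-1}}$ at $t_i$. This jump has norm at most $\kappa_i+\sqrt{2A}$, so it costs at most $\rho+M+\omega_0(\kappa_i^2+2A)\leq1.4\rho+2M$. In the second situation, delete the components in the cell, and for $J_0$ add their total jump to $\mu_0$. Either way the costs fall by at least $0.6\rho-2M$.

By the choice of the $c_i$, the new mean is at least as close to $\mu^*$ as $\phi$ at every point. Both errors have at most $11$ pieces on $\cZ_j$. By \eqref{eq:inner}, the squared-error term rises by at most $2\sqrt{11MA}\leq42\sqrt{M\rho}$. The gain is at least $\rho/2\geq(K+1)\rho/16$.
\end{proof}

\subsection{Recovery of the Segmentation}

Let $F^*=\max F$.

\begin{lemma}[Pinning]\label{lem:pin}
On $\cE$, every state $q$ with $L\leq2T$ and $F(q)\geq F^*-\rho/256$ satisfies $\Pr_q(\cG_j)\geq3/4$ for all $j\in\{0,\dots,L^*\}$.
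\end{lemma}

\begin{proof}
Let $Y_\ell=\tau_\ell\ind\{\tau_\ell\in\cZ_j^\circ\}$, and let $K$ count the nonzero $Y_\ell$. Given $Y=(Y_\ell)$, the locations are still independent. They define a state $q^Y$ of the form in Lemma~\ref{lem:repair}. By the chain rule for entropy,
\[
F(q)=\E_qF(q^Y)+\sum_\ell H(Y_\ell).
\]
Bound $H(Y_\ell)$ by the cross-entropy against weights $L/(L+1)$ at $0$ and $1/(T(L+1))$ at each point of $\cZ_j^\circ$. This gives
\[
\sum_\ell H(Y_\ell)\leq\E_qK\,\log(T(L+1))+1\leq M\,\E_qK+1.
\]
Let $\mathcal{B}=\{K\geq8\}\cup\cG_j^c$. Lemma~\ref{lem:repair} gives $F(q^Y)\leq F^*-\ind_{\mathcal{B}}(K+1)\rho/16$. Therefore
\[
\frac\rho{16}\E_q[(K+1)\ind_{\mathcal{B}}]\leq\frac\rho{256}+8M+M\,\E_q[K\ind_{\mathcal{B}}].
\]
Since $M\leq\rho/32$, we get $\Pr_q(\mathcal{B})\leq1/8+256M/\rho\leq1/4$.
\end{proof}

\begin{lemma}[Recovery]\label{lem:recover}
On $\cE$, each procedure has $L^*$ components, and $\bar\pi_{jt}\leq e^{-\rho/256}$ for $t\notin W_j$. Moreover, there are probability vectors $w_j$ on $W_j$ such that, with $\tilde X_{js}=\sum_{t\leq s}w_{jt}\beta_{jt}$,
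\begin{equation}\label{eq:E1}
\nu_t\beta_{jt}=\sum_{s\geq t}\Big(y_s-\mu_0-\sum_{\ell\neq j}\tilde X_{\ell s}\Big)+\xi_{jt},\qquad\|\xi_{jt}\|\leq1/T.
\end{equation}
For MICH and MICH-DP, also
\begin{equation}\label{eq:E2}
\Big\|\sum_{s=1}^T\Big(y_s-\mu_0-\sum_\ell\tilde X_{\ell s}\Big)\Big\|\leq1/T.
\end{equation}
\end{lemma}

\begin{proof}
\textbf{MICH.} Let $q$ be the maximizer. The true segmentation, viewed as a state, gives $F^*\geq-\frac12TM-T(\rho+\frac32M)\geq-1.1T\rho$. Since $H(p_\ell)\leq\log T$, it follows from \eqref{eq:F} that
\begin{equation}\label{eq:global}
L\leq2T,\qquad\E_q\|y-\mu^\tau\|_{[T]}^2\leq3T\rho.
\end{equation}
Let $q^{\ell\to t}$ be $q$ with $p_\ell$ replaced by the point mass at $t$. We have $F(q)=\sum_tp_{\ell t}F(q^{\ell\to t})+H(p_\ell)$, and $p_\ell$ maximizes this expression. Hence
\[
\bar\pi_{\ell t}=\exp\{F(q^{\ell\to t})-F^*\}.
\]
Call $t$ \emph{heavy} for $\ell$ if $\bar\pi_{\ell t}\geq e^{-\rho/256}$. Every component has a heavy point, namely its mode. Lemma~\ref{lem:pin} applies to $q$, and to $q^{\ell\to t}$ whenever $t$ is heavy for $\ell$.

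The point $1$ is never heavy, because absorbing a point mass at $1$ into $\mu_0$ gains at least $\rho$. A point $t\in I_j\setminus\{1\}$ outside the windows is never heavy either, because $\cG_j$ surely fails under $q^{\ell\to t}$. So all heavy points lie in windows. In particular, $L=0$ if $L^*=0$.

If $t\in W_j$ is heavy for $\ell$, then $\Pr_{q^{\ell\to t}}(\cG_j)\geq3/4$. By independence, under $q$ all components other than $\ell$ avoid $W_j$ with probability at least $3/4$. If two different components had heavy points in $W_j$, then $W_j$ would be empty with $q$-probability at least $1/2$. This contradicts $\Pr_q(\cG_j)\geq3/4$.

The components with no heavy point in $W_j$ give it total mass at most $2T^2e^{-\rho/256}<1/8$. Hence exactly one component has a heavy point in $W_j$, and this component gives $W_j$ mass above $1/2$. It follows that components and windows are in bijection, and that the heavy points of a component all lie in its own window. This proves the first claim.

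Take $w_j=\bar\pi_j(\cdot\mid W_j)$. By \eqref{eq:global}, $\E_q\|X_\ell-\E_qX_\ell\|_{[T]}^2\leq3T\rho$. Also $\bar\pi_\ell(W_\ell^c)\leq Te^{-\rho/256}\leq1/2$. By Cauchy--Schwarz,
\[
\|\tilde X_\ell-\E_qX_\ell\|_{[T]}=\frac{\big\|\E_q[(X_\ell-\E_qX_\ell)\ind\{\tau_\ell\notin W_\ell\}]\big\|_{[T]}}{\bar\pi_\ell(W_\ell)}\leq2\sqrt{3\rho}\,Te^{-\rho/512}.
\]
Replacing each $\E_qX_\ell$ by $\tilde X_\ell$ thus changes any sum over $s$ and $\ell$ by at most $2\sqrt{3\rho}\,T^{5/2}e^{-\rho/512}\leq1/T$. Now \eqref{eq:E1} follows from \eqref{eq:resid}, and \eqref{eq:E2} from the optimality of $\mu_0$.

\textbf{MICH-DP.} The dynamic programming solution $\hat q$ maximizes $F$ among states whose components are all point masses. By Lemma~\ref{lem:repair} it satisfies every $\cG_j$. So it has one location $\hat t_j$ in each $W_j$ and no others. Its levels are segment means, so its $j$th jump equals $\beta_{j\hat t_j}$. Equations \eqref{eq:E1} and \eqref{eq:E2} then hold with no error, with $w_j$ the point mass at $\hat t_j$.

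Let $q'$ be $\hat q$ with its $j$th component replaced by the jump $\beta_{jt}$ at $t\notin W_j$. Then $\cG_j$ fails for $q'$. Lemma~\ref{lem:repair} gives $\bar\pi_{jt}/\bar\pi_{j\hat t_j}=e^{F(q')-F(\hat q)}\leq e^{-\rho/16}$.

\textbf{SCP.} Equation \eqref{eq:E1} holds with no error. We have $\bar\pi_{1t}\propto\exp\{-\min_\beta\mathcal{J}(t,\beta)\}$, where
\[
\mathcal{J}(t,\beta)=\tfrac12\|y-\beta\ind\{\cdot\geq t\}\|_{[T]}^2+\tfrac12\omega_0\|\beta\|^2+\rho_t.
\]
For $t\notin W_1$ and any $\beta$, we have $A:=\|\beta\ind\{\cdot\geq t\}-\mu^*\|^2_{[T]}\geq\frac12\kappa_1^2\min\{|t-t_1|,D_1\}\geq80\rho$. By \eqref{eq:inner}, $\mathcal{J}(t,\beta)-\mathcal{J}(t_1,b_1)\geq A/4-3M-\frac32M\geq\rho$. So $\bar\pi_{1t}\leq e^{-\rho}$.
\end{proof}

\subsection{Error of the Fitted Levels}

Define the fitted levels $m_i=\mu_0+\sum_{\ell\leq i}\sum_tw_{\ell t}\beta_{\ell t}$ for $0\leq i\leq L^*$. Put $r_0=r_{L^*+1}=0$ and $\hat I_i=[t_i-r_i,\,t_{i+1}+r_{i+1})$, so that $|\hat I_i|\leq2D_i$. For a seminorm $N$ on $\mathbb{R}^d$, let $|N|=\sup_{\|g\|\leq1}N(g)$ and
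\[
A_i=\max_{\text{intervals }I\subseteq\hat I_i}N\Big(\sum_{s\in I}z_s\Big),\qquad\Theta_i=\frac{A_i+|N|}{\sqrt{D_i}}+\sqrt\rho\sum_{k\sim i}\frac{N(b_k)}{\kappa_k}.
\]
Here $k\sim i$ means $k\in\{i,i+1\}\cap[L^*]$.

\begin{lemma}[Fitted Levels]\label{lem:levels}
On $\cE$, for every seminorm $N$ and every $j\in[L^*]$,
\[
N(m_{j-1}-\theta_{j-1})+N(\beta_{jt_j}-b_j)\leq\frac{C}{\sqrt{\Delta_j}}\sum_{i=0}^{L^*}2^{-|i-j|}\Theta_i.
\]
\end{lemma}

\begin{proof}
We use repeatedly that $\epsilon_k\leq\sqrt{\epsilon_k}=\sqrt{\rho/\Delta_k}/\kappa_k$. For SCP, $m_0=\theta_0$ and $\nu_{t_1}(\beta_{1t_1}-b_1)=\sum_{s\geq t_1}z_s-\omega_0b_1$, so the claim follows from $\omega_0\leq\epsilon_1\Delta_1$.

For the other two procedures, put
\[
e_i=N(m_i-\theta_i),\qquad f_k=\max_{t\in W_k}N(\beta_{kt}-b_k),\qquad B_k=N(b_k)+f_k.
\]
Note that $\tilde X_{\ell s}$ equals $0$ for $s<t_\ell-r_\ell$, and equals $m_\ell-m_{\ell-1}$ for $s\geq t_\ell+r_\ell$.

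\textbf{Step 1: jumps.} For $t<t'$ in $W_k$, subtracting two instances of \eqref{eq:E1} gives
\[
\nu_t(\beta_{kt}-\beta_{kt'})=\sum_{t\leq s<t'}(y_s-m_{k-1}-\beta_{kt'})+\xi_{kt}-\xi_{kt'}.
\]
The right side has seminorm at most $\min\{A_{k-1},A_k\}+2|N|+2r_k(e_{k-1}+B_k)$. The $w_k$-average of $\beta_{kt}-b_k$ is $(m_k-\theta_k)-(m_{k-1}-\theta_{k-1})$. Using $\nu_t\geq\Delta_k/2$ and $r_k\leq160\epsilon_k\Delta_k$, and absorbing the small multiple of $f_k$, we get
\begin{equation}\label{eq:fk}
f_k\leq C\Big(e_{k-1}+e_k+\frac{\min\{A_{k-1},A_k\}+|N|}{\Delta_k}+\epsilon_kN(b_k)\Big).
\end{equation}

\textbf{Step 2: levels.} Let $\tilde\mu=\mu_0+\sum_\ell\tilde X_\ell$ and $Q_t=\sum_{s\geq t}(y_s-\tilde\mu_s)$. Let $\tilde\E$ average over independent $\tau_k,\tau_k'\sim w_k$, with $\tau_0=1$ and $\tau_{L^*+1}=T+1$. By \eqref{eq:E1},
\[
Q_t=\nu_t\beta_{kt}-\tilde\E\big[\beta_{k\tau_k'}\min\{n_t,n_{\tau_k'}\}\big]-\xi_{kt}.
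\]
Averaging over $t=\tau_k$ yields
\[
\tilde\E Q_{\tau_k}=\tilde\E\big[\beta_{k\tau'_k}(\nu_{\tau'_k}-\min\{n_{\tau_k},n_{\tau'_k}\})\big]-\tilde\E\xi_{k\tau_k}.
\]
Hence $N(\tilde\E Q_{\tau_k})\leq(\omega_0+2r_k)B_k+|N|$. Also $N(Q_1)\leq|N|$ by \eqref{eq:E2}, and $Q_{T+1}=0$. Next,
\[
\tilde\E[Q_{\tau_i}-Q_{\tau_{i+1}}]=\tilde\E\sum_{\tau_i\leq s<\tau_{i+1}}\big[(\theta_i-m_i)+z_s+(\mu_s^*-\theta_i)+(m_i-\tilde\mu_s)\big].
\]
The sum has at least $D_i/2$ terms. The last two differences vanish except on the $2r_k$ points of $[t_k-r_k,t_k+r_k)$ for $k\sim i$, where each has seminorm at most $B_k$. Therefore
\[
\tfrac12D_ie_i\leq A_i+2|N|+\sum_{k\sim i}(\omega_0+6r_k)B_k.
\]

\textbf{Step 3: combination.} Insert \eqref{eq:fk} and $\omega_0+6r_k\leq C\epsilon_k\Delta_k$ into the last display. Let $\hat e_i=\sqrt{D_i}\,e_i$, with $\hat e_{-1}=\hat e_{L^*+1}=0$. Since $\Delta_k\leq\min\{D_{k-1},D_k\}$, we obtain
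\[
\hat e_i\leq C\Theta_i+\frac{C}{C_0}(\hat e_{i-1}+\hat e_i+\hat e_{i+1}).
\]
Multiply by $2^{-|i-j|}$, sum over $i$, and absorb the last term. This gives $\sum_i2^{-|i-j|}\hat e_i\leq C\sum_i2^{-|i-j|}\Theta_i$. Finally, \eqref{eq:fk} shows that $e_{j-1}+f_j\leq C\Delta_j^{-1/2}(\hat e_{j-1}+\hat e_j+\Theta_{j-1}+\Theta_j)$.
\end{proof}

\subsection{Expansion of the Posterior Odds}

From now on fix $j$ and drop it from $b,\kappa,\Delta,\epsilon,\delta,a,r,\Gamma,\Pi$. Let $u_h=\kappa^2|h|$ and $W=\{h:|h|\leq r\}$. For $h\in W$ and $x\geq1$, define on $\cE$
\[
R_h=\log\frac{\bar\pi_{j,t_j+h}}{\bar\pi_{jt_j}}-\Gamma(h),\qquad\chi_x=\max_{h\in W}\frac{|R_h|}{u_h+x},
\]
and set both to $0$ off $\cE$.

\begin{lemma}[Remainder]\label{lem:rem}
For $x\geq1$ and $2\leq p\leq320\rho$, we have $\|\chi_x\|_p\leq C\sqrt\epsilon\,(1+\sqrt{p/x})$.
\end{lemma}

\begin{proof}
We have $R_0=0$, so assume $r\geq1$ and work on $\cE$. Let $\hat b=\beta_{jt_j}$, $f=\hat b-b$ and $e=m_{j-1}-\theta_{j-1}$. For the Euclidean norm, $\Theta_i\leq C\sqrt\rho$. Lemma~\ref{lem:levels} then gives $\|e\|+\|f\|\leq C\sqrt\epsilon\,\kappa$.

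\textbf{Step 1: deterministic terms.} For $t=t_j+h$ with $0\neq h\in W$, equation \eqref{eq:E1} gives
\[
U_h:=S_{jt}-\nu_t\hat b=\Sigma_hz-\max\{h,0\}\,b+h(e+\hat b)+\xi_{jt}-\xi_{jt_j}.
\]
By \eqref{eq:scp},
\[
\log\frac{\bar\pi_{jt}}{\bar\pi_{jt_j}}=-\frac h2\|\hat b\|^2+\langle\hat b,U_h\rangle+\frac{\|U_h\|^2}{2\nu_t}-(\rho_t-\rho_{t_j}).
\]
Since $u_h\leq160\rho$, we have $\|U_h\|^2\leq C\rho|h|$. Also $|\rho_t-\rho_{t_j}|\leq CM|h|/\Delta$. So the last two terms are at most $C\epsilon u_h$ in absolute value. The first two terms equal $\Gamma(h)$ when $e$, $f$ and the $\xi$'s vanish. Expanding them, and using $1/T\leq\sqrt\epsilon\,\kappa$, we find
\begin{equation}\label{eq:Rh}
|R_h|\leq C\sqrt\epsilon\,u_h+|\langle f,\Sigma_hz\rangle|.
\end{equation}

\textbf{Step 2: the cross term.} For an integer $1\leq k\leq r$, apply Lemma~\ref{lem:levels} with the random seminorm
\[
N_k(g)=\max_{|h|\leq k}|\langle g,\Sigma_hz\rangle|.
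\]
It depends only on the noise in $V=[t_j-k,t_j+k)$, and $|N_k|\leq\sqrt{Mk}$ on $\cE$. For a fixed vector $g$, Doob's inequality gives
\begin{equation}\label{eq:doob}
\|N_k(g)\|_p\leq C\sqrt{pk}\,\|g\|.
\end{equation}
Let $A_i^\circ$ be $A_i$ with $z_s$ replaced by $z_s^\circ=z_s\ind\{s\notin V\}$. The set $V$ meets $\hat I_i$ only for $i\in\{j-1,j\}$. So on $\cE$,
\[
A_i\leq A_i^\circ+\sqrt2\,Mk\,\ind\{i\in\{j-1,j\}\}.
\]
Let $G_l$ be the successive partial sums of $z^\circ$ over $\hat I_i$, and let $G$ be the full sum. Then $A_i^\circ\leq2\max_lN_k(G_l)$. Given the noise in $V$, the sequence $N_k(G_l)$ is a nonnegative submartingale. Moreover, $G$ is independent of $N_k$. By Doob's inequality, \eqref{eq:doob} and Lemma~\ref{lem:event},
\[
\|A_i^\circ\|_p\leq4\|N_k(G)\|_p\leq C\sqrt{pkD_i(d+p)}\leq C\sqrt{pkD_i\rho}.
\]
Apply \eqref{eq:doob} also to each true jump in $\Theta_i$, and sum over $i$ by Minkowski's inequality. Since $M/\Delta\leq\epsilon\kappa^2$, we conclude that on $\cE$
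\[
N_k(f)\leq C\epsilon u_k+Y_k,\qquad\text{where}\quad\|Y_k\|_p\leq C\sqrt{pk\rho/\Delta}=C\sqrt{p\epsilon u_k}.
\]

\textbf{Step 3: summation over scales.} Let $k$ range over the set $\{\min\{2^l,r\}:l\geq0\}$. Each nonzero $h\in W$ has such a $k$ with $|h|\leq k\leq2|h|$. By \eqref{eq:Rh},
\[
\chi_x\leq C\sqrt\epsilon+2\sum_k\frac{Y_k}{u_k+x}.
\]
The claim follows because $\sum_k\sqrt{u_k}/(u_k+x)\leq C/\sqrt x$.
\end{proof}

Let $P(h)\propto e^{\Gamma(h)+R_h}$ on $W$. On $\cE$, this is the fitted posterior of the offset, conditioned on the window. For $B\subseteq\mathbb{Z}$, let $\Pi_B=\Pi(\cdot\mid B)$.

\begin{lemma}[Tails]\label{lem:tails}
Let $Q$ be either $P$, or $\Pi_B$ for a fixed set $B\supseteq\{h:u_h\leq1\}$. For each $x\geq1$, outside an event of probability at most $Ce^{-cx}$, we have $Q\{h:u_h\geq x\}\leq Ce^{-x/8}$ and every mode of $Q$ has $u_h<x$. Consequently,
\begin{equation}\label{eq:mom}
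\Big\|\sum_h(1+u_h)^2Q(h)\Big\|_4\leq C.
\end{equation}
If $x>1$ and $B\supseteq\{h:u_h<x\}$, then
\begin{equation}\label{eq:trunc}
\Big\|\sum_h(1+u_h)|\Pi(h)-\Pi_B(h)|\Big\|_2\leq Ce^{-cx}.
\end{equation}
\end{lemma}

\begin{proof}
With $\gamma=\pm1/(8\sigma^2)$, the process $\exp\{\gamma\langle b,\Sigma_hz\rangle-\gamma^2\sigma^2u_h/2\}$ is a supermartingale on each side of $0$. By Ville's inequality, $|\langle b,\Sigma_hz\rangle|\leq(u_h+x)/16$ for all $h$, except with probability $4e^{-x/(128\sigma^2)}$.

For $Q=P$ we may assume $x\leq160\rho$, since otherwise $u_h<x$ throughout $W$. Lemma~\ref{lem:rem} with $p=2x$ then gives $\Pr(\chi_x>1/16)\leq(C\sqrt\epsilon)^{2x}\leq e^{-x}$.

Off these events, the log-weight of each $h$ is within $(u_h+x)/8$ of $-u_h/2$. When $u_h\geq x$ it is at most $-u_h/4$, which is below the log-weight $0$ of the origin. These weights sum to at most $Ce^{-x/4}/a$. There are at least $1/a$ points with $u_h\leq1$, and each has weight at least $e^{-5/8-x/8}$. This proves the first claim.

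It follows that $\E\,Q\{u_h\geq x\}\leq Ce^{-cx}$, and Jensen's inequality gives \eqref{eq:mom}. The sum in \eqref{eq:trunc} is at most
\[
\sum_{h\notin B}(1+u_h)\Pi(h)+\Pi(B^c)\sum_h(1+u_h)\Pi_B(h),
\]
and the same two bounds control this expression.
\end{proof}

\subsection{Proof of Theorem \ref{thm:loc}}

Lemmas \ref{lem:event} and \ref{lem:recover} give the probability of $\cE$ and the number of components. A mode of $\bar\pi_j$ has mass at least $1/T>e^{-\rho/256}$. On $\cE$ it therefore lies in $W_j$, and its offset is a mode of $P$. Lemma~\ref{lem:tails} gives \eqref{eq:loc}.

On $\cE$, and outside an event of probability at most $Ce^{-cx}$, the set $\{t:\kappa^2|t-t_j|<x\}$ has posterior mass at least $1-Ce^{-x/8}-Te^{-\rho/256}\geq1-\alpha$. It has at most $1+2x/\kappa^2$ points, and the credible set is a smallest set of mass at least $1-\alpha$. \qed

\section{Proofs of Coverage and Efficiency}

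\subsection{Proof of Theorem \ref{thm:oracle}}

On $\cE$, replacing the fitted posterior by $P$ changes $\mathcal{D}_j$ by at most $2(1+T)Te^{-\rho/256}\leq C/T$. By \eqref{eq:trunc} with $x=160\rho$, replacing $\Pi$ by $\Pi_W$ changes it by at most $Ce^{-c\rho}\leq C/T$ in $L^2$.

Write $P(h)=\Pi_W(h)e^{R_h-\gamma}$. Jensen's inequality gives $\sum_h\Pi_W(h)R_h\leq\gamma\leq\sum_hP(h)R_h$. We also have
\[
|P(h)-\Pi_W(h)|\leq(P(h)+\Pi_W(h))(|R_h|+|\gamma|),\qquad|R_h|\leq\chi_1(1+u_h).
\]
Hence
\[
\sum_h(1+u_h)|P(h)-\Pi_W(h)|\leq C\chi_1\sum_h(1+u_h)^2(P(h)+\Pi_W(h)).
\]
By Lemma~\ref{lem:rem} with $p=4$ and by \eqref{eq:mom}, the right side has $L^2$ norm at most $C\sqrt\epsilon$. Since $a|h|\leq u_h$, the theorem follows. \qed

\subsection{Proof of Theorem \ref{thm:cover}}

For a probability vector $p$ on $\mathbb{Z}$, define
\[
v^-(p)=p\{h:p(h)>p(0)\},\qquad v^+(p)=p\{h\neq0:p(h)\geq p(0)\}.
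\]
The set $\CS(\alpha,p)$ contains $0$ if $v^+(p)<1-\alpha$, and omits $0$ if $v^-(p)\geq1-\alpha$. Almost surely $\Pi$ has no ties, and we write $v=v^\pm(\Pi)$. Let $\bar p(h)=\bar\pi_{j,t_j+h}$.

\textbf{Step 1: the oracle.} Let $\Pi^h=\Pi(\cdot+h)$. In the doubly infinite model with means $\theta_{j-1}$ and $\theta_j$, moving the change by $h$ has likelihood ratio $e^{\Gamma(h)}=\Pi(h)/\Pi(0)$. Under the moved model, $\Pi^h$ has the law that $\Pi$ had originally. So for bounded measurable $\psi$ we have $\E[\Pi(h)\psi(\Pi^h)]=\E[\Pi(-h)\psi(\Pi)]$. Summing over $h$ gives
\begin{equation}\label{eq:shift}
\E\psi(\Pi)=\E\sum_h\Pi(h)\psi(\Pi^h).
\end{equation}
For $s\in(0,1)$, this shows that $\Pr(v<s)=\E\,\Pi(\CS(1-s,\Pi))$, which lies between $s$ and $s+\E\max_h\Pi(h)$. By \eqref{eq:shift} again and the Sparre Andersen formula \citep[Section XII.7]{Feller71},
\[
\E\max_h\Pi(h)=\Pr(\Gamma(h)<0\text{ for all }h\neq0)=\exp\Big\{-2\sum_{n\geq1}\frac{\Phi(-\kappa\sqrt n/2)}n\Big\},
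\]
where $\Phi$ is the standard normal distribution function. For $\kappa\leq1$, keep the terms $n\leq\kappa^{-2}$ and use $\Phi(-\kappa\sqrt n/2)\geq\frac12-\kappa\sqrt n/4$. This bounds the right side by $e\kappa^2$, a bound that is trivial for $\kappa>1$. Thus
\begin{equation}\label{eq:unif}
s\leq\Pr(v<s)\leq s+e\kappa^2.
\end{equation}

\textbf{Step 2: near ties.} For $0<\gamma\leq1/8$, let $\mathcal{B}=\{h\neq0:|\Gamma(h)|\leq\gamma(1+u_h)\}$. We claim that $\E\,\Pi(\mathcal{B})\leq C\gamma$.

Let $k=1+\lfloor\kappa^{-2}\rfloor$ and $G=\sum_{-k<h\leq0}e^{\Gamma(h)}$. By the harmonic mean inequality,
\[
\E G^{-1}\leq k^{-2}\sum_{-k<h\leq0}\E e^{-\Gamma(h)}=k^{-2}\sum_{-k<h\leq0}e^{u_h}\leq ea.
\]
For $h>0$, we have $\Pi(h)\leq e^{\Gamma(h)}/G$, and $\Gamma(h)$ is independent of $G$. Tilting by $e^{\Gamma(h)}$ turns the law of $\Gamma(h)$ into $\mathcal{N}(u_h/2,u_h)$. Bounding this density gives
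\[
\E[\Pi(h)\ind\{h\in\mathcal{B}\}]\leq Ca\gamma(1+u_h)u_h^{-1/2}e^{-u_h/32}.
\]
The sum over $h>0$ is at most $C\gamma$. The case $h<0$ is symmetric, which proves the claim.

\textbf{Step 3: transfer.} On $\cE\cap\{\chi_1\leq\gamma\}$, the differences $\bar p(h)-\bar p(0)$ and $\Pi(h)-\Pi(0)$ have the same sign for every $h\in W\setminus\mathcal{B}$. So on this event
\[
|v^\pm(\bar p)-v|\leq\mathcal{D}_j+\Pi(W^c)+\Pi(\mathcal{B}).
\]
Take $\gamma=\delta^{2/5}$. If $\gamma>1/8$, the theorem is trivial. Otherwise, Markov's inequality, Lemmas \ref{lem:rem} and \ref{lem:tails}, and Theorem~\ref{thm:oracle} give
\[
\Pr\big(|v^\pm(\bar p)-v|>\delta^{1/5}\big)\leq T^{-4}+\frac{C\epsilon}{\gamma^2}+\frac{C(\sqrt\delta+\gamma)}{\delta^{1/5}}\leq C\delta^{1/5}.
\]
Apply \eqref{eq:unif} at $s=1-\alpha\pm\delta^{1/5}$. If such an $s$ falls outside $(0,1)$, the corresponding bound is trivial. \qed

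\subsection{Proof of Theorem \ref{thm:risk}}

(i) Let $\bar h=\sum_hh\Pi(h)$, so that $\|a\bar h\|_4\leq C$ by \eqref{eq:mom}. On $\cE$ we have $a|\bar\tau_j-t_j-\bar h|\leq\mathcal{D}_j$. Off $\cE$ we use $|\bar\tau_j-t_j|\leq T$ and $\Pr(\cE^c)\leq T^{-4}$. Theorem~\ref{thm:oracle} then gives $\|a(\bar\tau_j-t_j-\bar h)\|_2\leq C\sqrt\delta$, which implies (i).

(ii) Put the uniform prior on $J=\{t:|t-t_j|\leq\Delta/2\}$, a set of at least $\Delta$ points. When the change is at $t$, the posterior of the offset from $t$ is distributed as $\Pi_{J-t}$. The Bayes risk, multiplied by $a^2$, is therefore
\[
\frac1{|J|}\sum_{t\in J}a^2\,\E\Big(\sum_hh\Pi_{J-t}(h)\Big)^2.
\]
Let $x=\sqrt{\Delta\kappa^2}$. All but at most $2x/\kappa^2$ of the points $t\in J$ satisfy $J-t\supseteq\{h:u_h<x\}$. By \eqref{eq:trunc}, each such point contributes at least $\mathcal{V}(\kappa)-Ce^{-cx}$. The excluded fraction is at most $2/x$, and $\mathcal{V}(\kappa)\leq C$. The maximum risk dominates the Bayes risk, so (ii) follows. \qed

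\subsection{Proof of Corollary \ref{cor}}

The hypotheses force $T\to\infty$. The variables $\langle b/\kappa,z_s\rangle$ have unit variance and are uniformly sub-Gaussian. By Donsker's theorem for triangular arrays, $\Gamma(\lfloor u/\kappa^2\rfloor)$ converges weakly, uniformly on compact sets, to $\Gamma_\infty(u)=B(u)-|u|/2$. Adding $R_h$ does not change the limit, because $\chi_1\to0$ in probability. By Lemmas \ref{lem:recover} and \ref{lem:tails}, the offsets with $u_h\geq x$ contribute uniformly little to $v^\pm(\bar p)$ and to $\kappa^2(\bar\tau_j-t_j)$ when $x$ is large.

The zero set of $\Gamma_\infty$ has Lebesgue measure zero almost surely. The continuous mapping theorem thus gives
\[
v^\pm(\bar p)\Rightarrow\frac{\int e^{\Gamma_\infty(u)}\ind\{\Gamma_\infty(u)>0\}\,du}{\int e^{\Gamma_\infty(u)}\,du},\qquad\kappa^2(\bar\tau_j-t_j)\Rightarrow\frac{\int ue^{\Gamma_\infty(u)}\,du}{\int e^{\Gamma_\infty(u)}\,du}.
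\]
The first limit is also that of $v^\pm(\Pi)$ under Gaussian noise. By \eqref{eq:unif} it is uniform on $[0,1]$, which gives the coverage. The second limit has second moment $16\zeta(3)$ \citep{Rubin95}. The fourth moments of $\kappa^2(\bar\tau_j-t_j)$ are bounded, by \eqref{eq:mom}, Lemma~\ref{lem:recover} and $\Pr(\cE^c)\leq T^{-4}$. Hence the second moments converge. \qed

\end{document}
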